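# The efficiency bound for regression on a known network

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines how precisely a regression effect can be estimated from $n$ subjects whose responses are dependent over a network with known edges but unknown edge strengths. The errors follow the normal graphical model of the network, with no restriction on eigenvalues. The mean has growth curve form, with $o(n)$ subject-level covariates and $o(n)$ node profiles. Suppose that the nodes and edges number at most $n^2/(\log n)^{14}$, and that the effect is identifiable from a largest connected component, all of whose $m_*$ nodes enter the mean model. We prove that under bounded loss the asymptotic minimax efficiency, relative to generalized least squares with the true covariance, is
$$1-\frac{m_*}{(\sqrt{m_*}+\sqrt n)^2}.$$
No other feature of the topology matters. The bound holds for all estimators and is attained by a hybrid estimating function, which also gives an exact confidence interval. The restriction on the number of edges is sharp up to its logarithmic factor.

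*Some key words*: Estimating function; Gaussian graphical model; Godambe information; Growth curve model; Minimax efficiency; Score matching.

## 1. Introduction

Many studies record a response at each of $m$ linked sites on every subject. Scientists can often say which sites are directly connected, but rarely how strongly. Zhou & Song (2016) considered regression in this setting, motivated by electroencephalograms of infants with and without iron deficiency. They combined an adjacency matrix with the sample covariance in a quadratic inference function and tuned the mixture by its estimated Godambe information. Their benchmark was the oracle estimator, which uses the true covariance. In their simulation with 100 nodes and 100 subjects, the tuned estimator had 1·75 times the oracle's mean squared error.

Such a gap could be a weakness of the method or an unavoidable cost of knowing only the topology. Telling the two apart requires an efficiency bound. For fixed $m$ the oracle variance is the semiparametric bound (Chamberlain, 1987), and when the covariance is common to all subjects it can be attained without using the network at all. The value of a network therefore appears only when $m$ may grow with $n$.

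We find the bound for normal errors and subject-level covariates. Let $c=m_*/n$, where $m_*$ is the size of the largest connected component. If the network has slightly fewer than $n^2$ nodes and edges, and the design satisfies the dimension and identifiability conditions of § 2·1, then the best efficiency that can be guaranteed is asymptotically
$$\psi(c)=\frac{1+2\sqrt c}{(1+\sqrt c)^2}=1-\frac{c}{(1+\sqrt c)^2}.\tag{1}$$
Within this range a chain, a star, a lattice and an expander on the same nodes are equally valuable. Even a chain permits uniform oracle efficiency only when $m=o(n)$. On the other hand, each of these networks permits efficiency $3/4$ when $m=n$, and about $2(n/m)^{1/2}$ when $m$ is much larger than $n$.

Earlier work on efficient weighting includes generalized estimating equations (Liang & Zeger, 1986), quadratic inference functions (Qu et al., 2000; Qu & Lindsay, 2003) and direct minimization of the sandwich variance (Young & Shah, 2024). Zhou & Zhang (2026) studied learned covariance weights when the mean model is high-dimensional. The closest classical result is that of Rao (1967), whose variance formula gives limiting efficiency $1-c$ for unstructured covariance estimation when $m/n\to c<1$. We know of no earlier efficiency bound for a known network when $m_*/n$ does not vanish.

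The theory of graphical models does not supply one. It addresses existence of the maximum likelihood estimator (Buhl, 1993; Uhler, 2012; Bernstein et al., 2024) and recovery of edges without eigenvalue conditions (Kelner et al., 2020; Misra et al., 2020). Devroye et al. (2020) showed that the error distribution can be learned uniformly in total variation only when the nodes and edges number $o(n)$, whereas we allow nearly $n^2$.

Our strategy rests on two facts. First, the precision matrix can be learned to small relative error on a subspace of codimension $o(n)$, and this subspace can be found from the data. Second, every connected network can imitate a one-factor model with unknown loadings. The first fact gives an estimator, and the second shows that its worst-case variance cannot be improved.

## 2. Framework

### 2·1. *Estimating functions*

Let $Y$ be the $n\times m$ matrix of responses. We use the growth curve model (Potthoff & Roy, 1964), in which the rows of $Y$ are independent and normal with covariance $\Sigma$, and
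$$E(Y)=ZBA^{\rm T}.$$
The $n\times r$ matrix $Z$ contains subject-level covariates and the $m\times q$ matrix $A$ contains node profiles. Both are known and of full column rank. Effects common to all nodes correspond to $A=1_m$, and region-specific effects to a matrix of region indicators. The target is $\theta=d^{\rm T}Bf$, where $f\ne0$ and $d$ is scaled so that $d^{\rm T}(Z^{\rm T}Z)^{-1}d=1$.

Let $G$ be an undirected graph on the nodes, with adjacency matrix $\Pi$. Let $\mathcal L$ be the space of symmetric matrices that vanish off the diagonal and the edges of $G$. Its dimension $D$ is the number of nodes plus the number of edges. Knowledge of the network means that $\Sigma$ belongs to
$$\mathcal M(G)=\{\Sigma\succ0:\ \Omega=\Sigma^{-1}\in\mathcal L\}.$$

The vector $y_0=Y^{\rm T}Z(Z^{\rm T}Z)^{-1}d$ has distribution $N(AB^{\rm T}d,\Sigma)$. An orthonormal basis of the orthogonal complement of the columns of $Z$ gives $n-r$ independent $N(0,\Sigma)$ residual vectors, which are independent of $y_0$. Any weight vector with $A^{\rm T}w=f$ gives an unbiased estimating function $w^{\rm T}y_0-\theta$. The oracle variance is
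$$v(\Sigma)=\min\{w^{\rm T}\Sigma w:A^{\rm T}w=f\}=f^{\rm T}(A^{\rm T}\Omega A)^{-1}f.\tag{2}$$

All these objects may depend on $n$, and $c=m_*/n$ need not converge or remain bounded. We use three conditions.

*Condition* 1. The network satisfies $D\leqslant n^2/(\log n)^{14}$.

*Condition* 2. The design satisfies $q+r=o(n)$.

*Condition* 3. For some largest component $\mathcal C$, the corresponding rows $A_{\mathcal C}$ of $A$ are all nonzero, and $f$ lies in their span.

Condition 3 holds for every $G$ when $A=1_m$. It holds for every $f$ when $G$ is connected and $A$ has no zero row.

### 2·2. *Graphical interpretation of the bound*

An informal calculation explains (1). Let $q=1$. Suppose that we know a few linear combinations of the nodes, called hubs, and the conditional covariance of the responses given the hubs. The oracle information is a sum $s_1+s_2$, where $s_1$ comes from the hubs and $s_2$ from the residuals of the nodes on the hubs.

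Using the second part requires about $m$ estimated regressions. Their errors add noise of squared length about $cs_1$ to the standardized weights; similar noise accumulation occurs in discriminant analysis (Dobriban & Wager, 2018). If the noisy part receives weight $\gamma$, the information is at least
$$s_1+2\gamma s_2-\gamma^2(s_2+cs_1)=(1-c\gamma^2)s_1+(2\gamma-\gamma^2)s_2.\tag{3}$$
Both coefficients equal $\psi(c)$ at $\gamma=1/(1+\sqrt c)$. When $s_2=\sqrt c\,s_1$, no other value of $\gamma$ does better.

A star has an obvious hub. A strongly dependent chain also has one, namely the level shared by its nodes. Thus the hubs depend on the unknown edge strengths, and the main difficulty is to find them on an arbitrary network.

## 3. Proposed method

### 3·1. *Data-driven hubs*

Put
$$\ell=\log n,\quad N=\lfloor n/\ell^3\rfloor,\quad T=\lceil31\ell\rceil,\quad\eta=1/T,\quad b_t=(1+2\eta)^tn/\ell^{10}.$$
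A batch is the sample second-moment matrix of $N$ previously unused residual vectors.

*Step* 1. From one batch $S$, compute the minimizer $\tilde\Omega$ of $\operatorname{tr}(HS)-\log\det H$ over positive-definite $H\in\mathcal L$. Set $Q=2m\tilde\Omega$ and $W_0=n^{14}Q$.

For $W\succ0$ and $V\succeq0$, define an inner product on $\mathcal L$ and an $m\times m$ leverage matrix by
$$\langle H,K\rangle_{W,V}=\operatorname{tr}(W^{-1}HVK)+n^{-4}\operatorname{tr}(Q^{-1}HQ^{-1}K),\qquad\Phi_V(W)=\sum_{l=1}^DH_lVH_l,\tag{4}$$
where $H_1,\ldots,H_D$ is any orthonormal basis for this inner product.

*Step* 2. For $t=0,\ldots,T$, put $W=W_t$ and take new batches $S_0,\ldots,S_T$. Starting from $H^{(0)}=0$, define $H^{(j)}\in\mathcal L$ for $j=1,\ldots,T$ by
$$\langle H^{(j)}-H^{(j-1)},K\rangle_{W,S_0}=\operatorname{tr}(W^{-1}K)-\langle H^{(j-1)},K\rangle_{W,S_j}\quad(K\in\mathcal L).\tag{5}$$
Then set
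$$\hat\Omega_t=H^{(T)},\qquad W_{t+1}=\hat\Omega_t+\Phi_{S_0}(W_t)/b_t+\eta W_t.\tag{6}$$

*Step* 3. Let $\hat\Omega=\hat\Omega_T$. Let $\mathcal U$ be spanned by the eigenvectors of $W_T^{-1}\hat\Omega$ with eigenvalues at least $1/4$. The hub space is $\mathcal V=\mathcal U^\perp$. If a step is undefined, or if $\dim\mathcal V>n/\ell^2$, return instead $\hat\Omega=I$, $\mathcal U=\mathbb R^m$ and $\mathcal V=\{0\}$.

Recursion (5) solves a weighted score matching equation (Hyvärinen, 2005; Forbes & Lauritzen, 2015), using new data at each step to remove bias. Update (6) lowers an upper bound for $\Omega$ while keeping it large in directions of high leverage. It draws on leverage reweighting in numerical linear algebra (Cohen et al., 2015) and on recursive preconditioning (Kamath et al., 2019).

### 3·2. *Hybrid estimating function*

Steps 1–3 use $O(n/\ell)$ residual vectors. For large $n$, divide the rest into three groups, with second-moment matrices $S^{(1)},S^{(2)},S^{(3)}$. The last two have sizes
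$$n_2=\lceil\{n(n/\ell^2+3q)\}^{1/2}\rceil,\qquad n_3=\lceil n^{1/2}\rceil.$$
Under Condition 2 the first has size $n_1=n\{1+o(1)\}$.

By Lemma 1 below, the hub space splits over the components of $G$. For component $k$, let the columns of $V_k$ be a basis of its hub space, and let $A_k$ and $S_k^{(1)}$ be the corresponding submatrices. Adjust the design for the hubs by
$$\hat A_k=A_k-S_k^{(1)}V_k(V_k^{\rm T}S_k^{(1)}V_k)^{-1}V_k^{\rm T}A_k,\tag{7}$$
with $\hat A_k=A_k$ if the component has no hubs. Stack these matrices to form $\hat A$, and define
$$\mathcal W=\mathcal V+\operatorname{col}(\hat\Omega\hat A)+\operatorname{col}(A)+\operatorname{col}(\Pi A),$$
where $\operatorname{col}$ denotes column space. The proposed estimator is
$$\hat\theta=\hat w^{\rm T}y_0,\qquad\hat w=\arg\min\{w^{\rm T}S^{(2)}w:\ w\in\mathcal W,\ A^{\rm T}w=f\}.\tag{8}$$

As in Zhou & Song (2016), the combination is chosen to minimize an estimated variance. The first two summands of $\mathcal W$ are the two parts of (3). The last two contain the weights available to a quadratic inference function with basis matrices $I$ and $\Pi$.

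Since $\hat w$, $y_0$ and $S^{(3)}$ are independent, $\hat\theta-\theta$ is $N(0,\hat w^{\rm T}\Sigma\hat w)$ given the residuals, and
$$(\hat\theta-\theta)/(\hat w^{\rm T}S^{(3)}\hat w)^{1/2}\sim t_{n_3}.$$
Under normal errors this gives an exact confidence interval for every $\Sigma\succ0$, even if the network is wrong.

### 3·3. *Asymptotic properties*

The following lemma shows that the covariance can be learned once the hubs are set aside.

**Lemma 1.** *The matrix $\hat\Omega$ is block diagonal over the components of $G$, and $\mathcal U$ is a direct sum of subspaces supported on the components. Under Condition 1, with probability tending to one uniformly over $\Sigma\in\mathcal M(G)$, the subspace $\mathcal U$, of codimension at most $n/\ell^2$, satisfies*
$$|u^{\rm T}(\hat\Omega-\Omega)u|\leqslant\ell^{-1}u^{\rm T}\Omega u\quad(u\in\mathcal U).$$

Let $L(x)$ be a bounded, continuous, nonnegative and nondecreasing function of $|x|$, and let $\zeta\sim N(0,1)$. For an estimator $\tilde\theta$ and a number $e>0$, put
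$$R_n(\tilde\theta,e)=\sup_{B,\ \Sigma\in\mathcal M(G)}E\,L\big[\{e/v(\Sigma)\}^{1/2}(\tilde\theta-\theta)\big].$$
An unbiased normal estimator with variance $v(\Sigma)/e$ has $R_n=E\,L(\zeta)$.

**Theorem 1.** *Consider the normal growth curve model with $\Sigma\in\mathcal M(G)$, and let $c=m_*/n$.*

(i) *Under Conditions 1 and 2, with probability tending to one uniformly over $\mathcal M(G)$,*
$$\hat w^{\rm T}\Sigma\hat w\leqslant\{1+o(1)\}\,v(\Sigma)/\psi(c),$$
*where the $o(1)$ term does not depend on $\Sigma$.*

(ii) *Under Conditions 2 and 3, every sequence of estimators satisfies*
$$\liminf_{n\to\infty}R_n\{\tilde\theta,\psi(c)\}\geqslant E\,L(\zeta).$$

*Consequently, under Conditions 1–3, both $R_n\{\hat\theta,\psi(c)\}$ and $\inf_{\tilde\theta}R_n\{\tilde\theta,\psi(c)\}$ converge to $E\,L(\zeta)$.*

Theorem 1 identifies $\psi(c)$ as the minimax efficiency, with the correct constant even when $c\to\infty$. Part (ii) covers biased and nonlinear estimators, and applies to any larger model containing these normal distributions. By truncating squared error, it also shows that the worst-case ratio of mean squared error to oracle variance is at least $\{1+o(1)\}/\psi(c)$.

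The next result shows that Condition 1 cannot be relaxed to $D\leqslant\epsilon n^2$ for any fixed $\epsilon>0$.

**Proposition 1.** *Let $G$ be complete, $A=1_m$, $f=1$ and $m/n\to c\in(0,1)$. Then every sequence of estimators satisfies $\liminf R_n(\tilde\theta,1-c)\geqslant E\,L(\zeta)$. Thus the minimax efficiency is at most $1-c<\psi(c)$.*

The proofs are given in the Appendix.

## 4. Examples

Table 1 compares (1) with the efficiency of unstructured covariance estimation. A guarantee of 90% efficiency needs about $4{\cdot}7m$ subjects with a connected network satisfying Condition 1, against $10m$ without a network. The benefit is much greater when $m$ is close to $n$ or exceeds it.

Table 1. *Limiting efficiency for an effect common to all nodes; a dash indicates that the sample covariance is singular*

| $m/n$ | 0·1 | 0·25 | 0·5 | 1 | 4 | 25 | 100 |
|---|---|---|---|---|---|---|---|
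| Connected network, Condition 1 | 0·94 | 0·89 | 0·83 | 0·75 | 0·56 | 0·31 | 0·17 |
| Unstructured covariance | 0·90 | 0·75 | 0·50 | – | – | – | – |

The theorem also indicates which prior knowledge is valuable. Adding edges within a component leaves the bound unchanged as long as Condition 1 holds, so doubtful edges of this kind cost nothing in worst-case limiting efficiency. Knowing that the network separates into $K$ independent regions of equal size raises the bound for a common effect from $\psi(m/n)$ to $\psi\{m/(Kn)\}$.

The infant study of Zhou & Song (2016) has growth curve form if each covariate is allowed a region-specific effect. With 56 electrodes and 161 infants, the two formulae give 0·86 for a connected network and 0·65 for an unstructured covariance. These are values of limiting formulae, and are not finite-sample guarantees for (8).

## 5. Discussion

The bound is a worst case over edge strengths, which an adjacency matrix leaves unspecified. The least favourable covariances have very strong dependence between neighbours and use only a spanning tree of one component. Bounds on eigenvalues, or exact equality of the node variances, define smaller models in which the efficiency may be higher.

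Attainability is proved for normal errors and bounded losses. The batch sizes and logarithmic exponents were chosen to simplify the proof, and the estimator as stated is not intended for moderate samples. We have not treated nonlinear links, or covariates that vary freely over both subjects and nodes, as in the simulations of Zhou & Song (2016). Finally, when $D$ is of order $n^2$, Proposition 1 shows that component size alone no longer determines the bound. Its general form in that range remains open.

## Appendix

Throughout, $n$ is large and $C$ denotes an absolute constant. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral and Frobenius norms, and put $\|H\|_W=\|W^{-1/2}HW^{-1/2}\|$. High probability means probability tending to one uniformly over $\mathcal M(G)$. We use three published results.

*Fact* 1 (Tropp, 2015, Theorem 4.1.1). Let $X=\sum_ig_iK_i$, where the $K_i$ are fixed $d_1\times d_2$ matrices and the $g_i$ are independent standard normal variables or independent random signs. Put $\sigma^2=\max(\|EXX^{\rm T}\|,\|EX^{\rm T}X\|)$. Then
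$$\operatorname{pr}(\|X\|\geqslant x)\leqslant(d_1+d_2)e^{-x^2/(2\sigma^2)},\qquad E\|X\|\leqslant\sigma\{2\log(d_1+d_2)\}^{1/2}.$$

*Fact* 2 (Davidson & Szarek, 2001, Theorem II.13). For a $d_1\times d_2$ standard normal matrix with $d_1\geqslant d_2$, all singular values lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$ with probability at least $1-2e^{-x^2/2}$.

*Fact* 3 (van der Vaart & Wellner, 1996, Theorem 3.11.5). Suppose that for each real $t$,
$$\log(dP_{n,t}/dP_{n,0})=t\Delta_n-t^2F/2+o_p(1)$$
under $P_{n,0}$, where $F>0$ and $\Delta_n\to N(0,F)$ in distribution. Then, for any estimators $\tilde t_n$ and any $a>0$,
$$\sup_{\mathcal I}\liminf_n\max_{t\in\mathcal I}E_{n,t}L\{a(\tilde t_n-t)\}\geqslant E\,L(aF^{-1/2}\zeta),$$
where the supremum is over finite sets $\mathcal I$.

### *Properties of the leverage matrix*

Condition 1 is in force until the proof of Theorem 1(ii), so $m\leqslant D\leqslant n^2$. Put $\delta=\ell^{-5/2}$ and $\Phi=\Phi_\Sigma$.

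If the $H_k$ are symmetric, $V\succeq0$ and $K_l=\sum_k\Theta_{kl}H_k$, then
$$\sum_lK_lVK_l\preceq\|\Theta\|^2\sum_kH_kVH_k.\tag{A1}$$
Indeed, at a vector $u$ the two sums give $\|X\Theta\|_{\rm F}^2$ and $\|X\|_{\rm F}^2$, where $X$ has columns $V^{1/2}H_ku$.

It follows that (4) does not depend on the basis. It also follows that, if one inner product is at least $1/\lambda$ times another, then the sum $\sum H_lVH_l$ over an orthonormal basis of the first is at most $\lambda$ times the sum for the second. Hence
$$\Phi(W')\preceq\lambda\Phi(W)\quad(W'\preceq\lambda W,\ \lambda\geqslant1),\qquad\operatorname{tr}\{W^{-1}\Phi(W)\}\leqslant D,\tag{A2}$$
where the trace bound is immediate from orthonormality.

We may also compare (4) with its second term alone. An element of unit length for that term satisfies $HQ^{-1}H\preceq n^4Q$. Therefore
$$\Phi(W)\preceq\kappa n^4DQ\quad\text{if }Q\preceq\kappa\Omega.\tag{A3}$$

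Call $(W,b)$ *admissible* if $b_0\leqslant b\leqslant8b_0$ and $W\succeq\Omega+\Phi(W)/b$. In the next two lemmas $Q$ and an admissible pair are fixed, and $H_1,\ldots,H_D$ is orthonormal for $\langle\cdot,\cdot\rangle_{W,\Sigma}$.

**Lemma A1.** *Let $S$ be a batch and let $\Gamma$ have entries $\langle H_k,H_l\rangle_{W,S}$. Then*
$$E\|\Gamma-I\|\leqslant C\delta,\qquad\operatorname{pr}\{\|\Phi_S(W)-\Phi(W)\|_W>\eta b/2\}\leqslant C\ell\delta.$$

*Proof.* For the $i$th residual $y_i$ in the batch, let $X_i$ be the $m\times D$ matrix with columns $W^{-1/2}H_ly_i$. It is a centred normal matrix, with
$$EX_i^{\rm T}X_i\preceq I,\qquad EX_iX_i^{\rm T}=W^{-1/2}\Phi(W)W^{-1/2}\preceq bI.$$
The tail bound in Fact 1 gives $E\max_{i\leqslant N}\|X_i\|^2\leqslant Cb\ell$.

We now use the symmetrization argument of Rudelson (1999). Let $J_i$ denote either $X_i^{\rm T}X_i$ or $X_iX_i^{\rm T}$, and put $a=E\|N^{-1}\sum(J_i-EJ_i)\|$. Symmetrization, Fact 1 and the Cauchy–Schwarz inequality give
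$$a\leqslant\frac{C\ell^{1/2}}NE\Big(\max_i\|J_i\|\,\Big\|\sum_iJ_i\Big\|\Big)^{1/2}\leqslant C\Big(\frac{b\ell^2}N\Big)^{1/2}(a+\|EJ_1\|)^{1/2}.$$
Since $b\ell^2/N\leqslant C\delta^2$ and $b\geqslant1$, both
$$x=\|\Gamma-I\|,\qquad x'=b^{-1}\Big\|\sum_lH_l(S-\Sigma)H_l\Big\|_W$$
have expectation at most $C\delta$.

If $x\leqslant1/2$, then by (A1) the matrix $\Phi_S(W)$ lies between $(1+x)^{-1}$ and $(1-x)^{-1}$ times $\sum H_lSH_l$. Thus
$$\|\Phi_S(W)-\Phi(W)\|_W\leqslant b\{2x(1+x')+x'\}.$$
This is at most $\eta b/2$ when $x,x'\leqslant\eta/10$. Markov's inequality completes the proof. ∎

**Lemma A2.** *If also $\Omega\preceq Q$, then recursion* (5) *satisfies*
$$\operatorname{pr}(\|H^{(T)}-\Omega\|_W>\eta/2)\leqslant C\ell\delta.$$

*Proof.* Let $\Gamma_j$ be the matrix of Lemma A1 for $S_j$, and let $e_j$ be the coordinate vector of $H^{(j)}-\Omega$. Define vectors $\xi_j$ and $\omega$ by
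$$\xi_{jl}=\operatorname{tr}\{W^{-1}H_l(S_j-\Sigma)\Omega\},\qquad\omega_l=n^{-4}\operatorname{tr}(Q^{-1}\Omega Q^{-1}H_l).$$
Then (5) reads
$$e_j=(I-\Gamma_0^{-1}\Gamma_j)e_{j-1}-\Gamma_0^{-1}(\xi_j+\omega).\tag{A4}$$
Because $\Omega\preceq W$ and $\Omega\preceq Q$, we have $|e_0|^2\leqslant2m$. The Cauchy–Schwarz inequality gives $|\omega|^2\leqslant n^{-4}m$.

Put $\Lambda_l=W^{-1/2}H_lW^{-1/2}$ and $\Lambda(e)=\sum_le_l\Lambda_l$. Since $W^{-1}\preceq\Sigma$,
$$\|\Lambda(e)\|_{\rm F}\leqslant|e|,\qquad\sum_l\Lambda_l^2\preceq bI.\tag{A5}$$

We first show that for every fixed matrix $\Theta$,
$$E\|\Lambda(\Theta\xi_j)\|\leqslant C\delta\|\Theta\|.\tag{A6}$$
Let the $y_i'$ be independent copies of the residuals $y_i$ in $S_j$. By Jensen's inequality, replacing $\Sigma$ in $\xi_j$ by their second-moment matrix can only increase the expectation. Rotating each pair to $(y_i\pm y_i')/\sqrt2$ then bounds it by $2E\|\Lambda(\Theta\xi')\|$, where
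$$\xi_l'=N^{-1}\sum_iy_i'^{\rm T}\Omega W^{-1}H_ly_i.$$
Given the $y_i$, the vector $\xi'$ is centred normal. Its covariance is at most $\Gamma_j/N$, because $W^{-1}\Omega W^{-1}\preceq W^{-1}$. By (A1), (A5) and Fact 1, the conditional expectation of $\|\Lambda(\Theta\xi')\|$ is at most $C\|\Theta\|(b\ell\|\Gamma_j\|/N)^{1/2}$. Lemma A1 now gives (A6).

Outside an event of probability $C\ell\delta$, we have $\|\Gamma_j-I\|\leqslant1/5$ for all $j=0,\ldots,T$. Then $\|I-\Gamma_0^{-1}\Gamma_j\|\leqslant1/2$, and the matrices
$$\Theta_j=(I-\Gamma_0^{-1}\Gamma_T)\cdots(I-\Gamma_0^{-1}\Gamma_{j+1})\Gamma_0^{-1}$$
satisfy $\|\Theta_j\|\leqslant2^{j-T+1}$. Iterating (A4) gives
$$\|H^{(T)}-\Omega\|_W\leqslant2^{-T}|e_0|+4|\omega|+\sum_{j=1}^T\|\Lambda(\Theta_j\xi_j)\|\,1(\|\Theta_j\|\leqslant2^{j-T+1}).$$
The first two terms are $O(1/n)$. The matrix $\Theta_j$ is independent of $S_j$, so by (A6) the sum has expectation at most $C\delta$. The result follows from Markov's inequality. ∎

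**Lemma A3.** *With high probability, Step 1 is well defined and $\Omega\preceq Q\preceq n^7\Omega$.*

*Proof.* The assertion is invariant under linear changes of coordinates, and Lemma A1 uses only that $\mathcal L$ is a linear space. We may therefore assume that $\Sigma=I\in\mathcal L$.

For this proof only, use $I$ in place of $Q$ in (4). Iterate the map $W\mapsto I+\Phi(W)/b_0$, starting from $I$. The iterates increase by (A2) and are bounded by (A3). By continuity their limit satisfies $W=I+\Phi(W)/b_0$. Thus $(W,b_0)$ is admissible, $W^{-1}\preceq I$, and $\operatorname{tr}(I-W^{-1})\leqslant D/b_0$.

Let $P$ project onto the eigenspaces of $W^{-1}$ with eigenvalues at least $1/2$. Its kernel is nonrandom, with dimension at most $2D/b_0=o(N)$. By Lemma A1, Fact 2 and Chebyshev's inequality, with high probability
$$\Gamma\succeq I/2,\qquad u^{\rm T}Su\geqslant|u|^2/4\quad(Pu=0),\qquad\operatorname{tr}S\leqslant2m.$$

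For $H\in\mathcal L$ put $a=\operatorname{tr}(HSH)$. The first inequality gives
$$\|PH\|_{\rm F}^2\leqslant2\operatorname{tr}(W^{-1}H^2)\leqslant4a+2n^{-4}\|H\|_{\rm F}^2.$$
The other two give
$$\|(I-P)H\|_{\rm F}\leqslant2\|S^{1/2}(I-P)H\|_{\rm F}\leqslant2a^{1/2}+2(2m)^{1/2}\|PH\|_{\rm F}.$$
Hence $\|H\|_{\rm F}^2\leqslant8a+17m(4a+2n^{-4}\|H\|_{\rm F}^2)$, and so $\|H\|_{\rm F}^2\leqslant152ma$.

If $H\succeq0$, then $a\leqslant\|H\|\operatorname{tr}(HS)$, and therefore $\|H\|\leqslant152m\operatorname{tr}(HS)$. The objective in Step 1 is thus coercive and has a unique minimizer. Its first-order conditions in the directions $\tilde\Omega$ and $I$ are
$$\operatorname{tr}(\tilde\Omega S)=m,\qquad\operatorname{tr}(\tilde\Omega^{-1})=\operatorname{tr}S.$$
These imply $(2m)^{-1}I\preceq\tilde\Omega\preceq152m^2I$. Finally, $304m^3\leqslant n^7$. ∎

### *Proof of Lemma* 1

The matrices $Q$, $W_0$ and $\hat\Omega_t$ lie in $\mathcal L$, so they are block diagonal. When $W$ is block diagonal, elements of $\mathcal L$ supported on different components are orthogonal in (4). A basis adapted to the components then shows that $\Phi_S(W)$ is block diagonal. By induction every $W_t$ is block diagonal, which proves the first assertion.

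Condition on the event of Lemma A3. By (A3), $(W_0,b_0)$ is admissible, and $W_0\preceq n^{21}\Omega$. Also $b_t\leqslant e^2b_0<8b_0$ for $t\leqslant T$.

Suppose that $(W_t,b_t)$ is admissible. Given the earlier batches, the error bounds of Lemmas A1 and A2 hold except with probability $C\ell\delta$. By (6) they imply
$$\Omega+\Phi(W_t)/b_t\preceq W_{t+1}\preceq\Omega+\Phi(W_t)/b_t+2\eta W_t\preceq(1+2\eta)W_t.\tag{A7}$$
For $t<T$, (A2) then gives $\Phi(W_{t+1})/b_{t+1}\preceq\Phi(W_t)/b_t$, so the next pair is admissible. The total failure probability over all rounds is $O(\ell^2\delta)=o(1)$.

By the trace bound in (A2), the quadratic form $\Phi(W_t)/b_t$ is at most $W_t/4$ on a subspace of codimension at most $4D/b_0$. Intersect these subspaces over $t<T$. The intersection $\mathcal U_0$ has codimension at most $4TD/b_0\leqslant n/\ell^2$.

As quadratic forms on $\mathcal U_0$, (A7) gives $W_{t+1}\preceq\Omega+W_t/2$. Consequently, on $\mathcal U_0$,
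$$W_T\preceq2\Omega+2^{-T}W_0\preceq3\Omega,\qquad\hat\Omega\succeq\Omega-\eta W_T/2\succeq W_T/4.$$
The Courant–Fischer theorem shows that $\dim\mathcal U\geqslant\dim\mathcal U_0$, so the default in Step 3 is not used. For $u\in\mathcal U$,
$$|u^{\rm T}(\hat\Omega-\Omega)u|\leqslant(\eta/2)u^{\rm T}W_Tu\leqslant2\eta\,u^{\rm T}\hat\Omega u.$$
The lemma follows because $2\eta/(1-2\eta)\leqslant1/\ell$. ∎

### *Proof of Theorem* 1(i)

Condition on the output of Steps 1–3, in the event of Lemma 1. Multiply responses, designs and $\mathcal U$ by $\Sigma^{-1/2}$, multiply weights by $\Sigma^{1/2}$, and replace $\hat\Omega$ by $\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$. This preserves the blocks and formula (7), so we may take $\Sigma=I$.

Let $P$ project onto $\mathcal V$, and put
$$R=(I-P)A,\qquad K=(I-P)\hat\Omega(I-P),\qquad\Xi=\hat A-R.$$
Lemma 1 gives $\|K-(I-P)\|\leqslant1/\ell$. By (7), the columns of $\hat A$ lie in $\mathcal U$.

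For component $k$, take orthonormal bases $V_k$ and $U_k$ of its parts of $\mathcal V$ and $\mathcal U$. The coordinates of the first group of residuals in these bases form independent standard normal matrices $X_k$ and $X_k'$, each with $n_1$ rows. Formula (7) becomes
$$\Xi_k=-U_kX_k'^{\rm T}F_k,\qquad F_k=X_k(X_k^{\rm T}X_k)^{-1}V_k^{\rm T}A_k.$$
The $X_k$ together have $o(n)$ columns. By Fact 2, with high probability,
$$|F_kx|\leqslant\{1+o(1)\}n^{-1/2}|V_k^{\rm T}A_kx|$$
for all $k$ and all $x\in\mathbb R^q$.

Given $X_k$, the restriction of $X_k'^{\rm T}$ to $\operatorname{col}(F_k)$ is a standard normal matrix with at most $m_*$ rows and $q$ columns. Apply Fact 2 and a union bound over the at most $n^2$ components. With high probability, each of these matrices has norm at most $\sqrt{m_*}+\sqrt q+(6\ell)^{1/2}$. After projection onto the span of the columns of $R_k$ and $(KR)_k$, each has norm at most $3\sqrt q+(6\ell)^{1/2}$.

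Write $s_1=|PAx|^2$ and $s_2=|Rx|^2$. Summing over components and using $q=o(n)$, we obtain a deterministic sequence $\epsilon=\epsilon_n\to0$, with $\epsilon\geqslant1/\ell$, such that with high probability, for all $x$,
$$|\Xi x|\leqslant(1+\epsilon)(\sqrt c+\epsilon)s_1^{1/2},\qquad|(Rx)^{\rm T}\Xi x|+|(KRx)^{\rm T}\Xi x|\leqslant\epsilon(s_1s_2)^{1/2}.\tag{A8}$$

Put $\lambda=(1+\epsilon)^2(\sqrt c+\epsilon)$ and $\gamma=1/(1+\lambda)$. The vector $w=PAx+\gamma K\hat Ax$ belongs to $\mathcal W$, because $K\hat Ax$ and $\hat\Omega\hat Ax$ differ by an element of $\mathcal V$. Let $P_{\mathcal W}$ project onto $\mathcal W$. By (A8),
$$\begin{aligned}|P_{\mathcal W}Ax|^2&\geqslant2w^{\rm T}Ax-|w|^2\\&=s_1+2\gamma(Rx)^{\rm T}K(R+\Xi)x-\gamma^2|K(R+\Xi)x|^2\\&\geqslant(1-\gamma^2\lambda^2)s_1+(2\gamma-\gamma^2)s_2-C\epsilon\gamma(s_1+s_2).\end{aligned}$$
Both leading coefficients equal $\psi(\lambda^2)$, which is at least $\gamma$. Moreover, $\psi(\lambda^2)/\psi(c)\to1$ uniformly in $c\geqslant0$. Hence
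$$A^{\rm T}P_{\mathcal W}A\succeq\{1-o(1)\}\psi(c)A^{\rm T}A,$$
and so
$$\min\{|w|^2:w\in\mathcal W,\ A^{\rm T}w=f\}=f^{\rm T}(A^{\rm T}P_{\mathcal W}A)^{-1}f\leqslant\{1+o(1)\}v(\Sigma)/\psi(c).$$

Finally, $\mathcal W$ is independent of $S^{(2)}$ and has dimension $o(n_2)$. By Fact 2, with high probability $w^{\rm T}S^{(2)}w=\{1+o(1)\}|w|^2$ uniformly on $\mathcal W$. Thus $\hat w$ attains the last minimum to within a factor $1+o(1)$, which proves (i). Conditional normality of $\hat\theta$ then gives $\limsup R_n\{\hat\theta,\psi(c)\}\leqslant E\,L(\zeta)$. ∎

### *Proof of Theorem* 1(ii)

It suffices to consider subsequences on which $c$ converges in $[0,\infty]$. If the limit is zero, then $\psi(c)\to1$ and the assertion follows from the normal location bound with $\Sigma$ known. Assume that the limit is positive. Then $M=m_*-q\to\infty$ and $M/m_*\to1$.

*A submodel.* By Condition 3 there is an $x$ with $f^{\rm T}x=1$ and with every entry of $A_{\mathcal C}x$ nonzero. Rescaling individual nodes preserves $\mathcal M(G)$, so we may assume that $A_{\mathcal C}x=1_{m_*}$. Take $B=t(Z^{\rm T}Z)^{-1}dx^{\rm T}$. Then $\theta=t$ and $E(Y)=tz(Ax)^{\rm T}$, where $z=Z(Z^{\rm T}Z)^{-1}d$ is a unit vector.

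Choose a spanning tree of $\mathcal C$, rooted at node 1, and let $p(j)$ be the parent of $j$. For $\sigma>0$ and $\alpha\in\mathbb R^{m_*-1}$, generate the errors of a subject from independent standard normal variables $g_j$ by
$$\varepsilon_1=g_1,\qquad\varepsilon_j=(1-\sigma\alpha_j)\varepsilon_{p(j)}+\sigma g_j\quad(j\in\mathcal C\setminus\{1\}),\qquad\varepsilon_j=g_j/\sigma\quad(j\notin\mathcal C).$$
Their covariance $\Sigma_{\sigma,\alpha}$ belongs to $\mathcal M(G)$.

Let $\nabla$ be the matrix taking differences between each non-root node of $\mathcal C$ and its parent. Since $\nabla A_{\mathcal C}x=0$, the matrix $\nabla A_{\mathcal C}$ has rank at most $q-1$. Choose an $M$-dimensional subspace $\mathcal S$ orthogonal to its columns. Give $\alpha$ the centred normal prior on $\mathcal S$ with variance $\rho^2=(Mn)^{-1/2}$ in each direction. Then
$$(1+|\alpha|^2)/(1+\sqrt c)\to1\tag{A9}$$
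in probability.

*The oracle variance.* Fix $n$ and $\alpha\in\mathcal S$, and let $\sigma\to0$. In mean square, $\varepsilon_j\to g_1$ for $j\in\mathcal C$, and $\sigma^{-1}\nabla\varepsilon_{\mathcal C}\to g-\alpha g_1$, where $g$ collects the non-root variables of $\mathcal C$.

Choose $w_0$ with $A_{\mathcal C}^{\rm T}w_0=f$. Its entries sum to $f^{\rm T}x=1$. The weight
$$w=w_0+\nabla^{\rm T}\alpha/\{\sigma(1+|\alpha|^2)\},$$
extended by zero outside $\mathcal C$, satisfies $A^{\rm T}w=f$. Also $w^{\rm T}\varepsilon\to(g_1+\alpha^{\rm T}g)/(1+|\alpha|^2)$ in mean square. By (2),
$$\limsup_{\sigma\to0}v(\Sigma_{\sigma,\alpha})\leqslant(1+|\alpha|^2)^{-1}.\tag{A10}$$

*The limiting experiment.* Transform the data invertibly into the root column $u$, the tree differences divided by $\sigma$, and the columns outside $\mathcal C$ multiplied by $\sigma$. As $\sigma\to0$, the mean and covariance converge to those of a nondegenerate normal law. The laws therefore converge in total variation, uniformly over $|t|\leqslant n$. By dominated convergence, so do their mixtures over $\alpha$.

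Call the limiting mixture $P_{n,t}$. Under it, $u\sim N(tz,I_n)$. Given $u$, the coordinates of the tree differences in an orthonormal basis of $\mathcal S$ are $M$ independent vectors with distribution
$$N(0,\Psi_t),\qquad\Psi_t=I_n+\rho^2(u-tz)(u-tz)^{\rm T}.$$
All remaining coordinates are independent noise.

Choose $\sigma=\sigma_n$ so small that the total variation error is at most $1/n$ for $|t|\leqslant n$. By (A10) we may also require that $v(\Sigma_{\sigma,\alpha})\leqslant(1+1/n)/(1+|\alpha|^2)$ with prior probability at least $1-1/n$.

*Local asymptotic normality.* Under $P_{n,0}$, write
$$\Psi_0^{-1/2}\Psi_t\Psi_0^{-1/2}=I-tJ_1+t^2J_2,\qquad J_1=\rho^2\Psi_0^{-1/2}(uz^{\rm T}+zu^{\rm T})\Psi_0^{-1/2}.$$
Here $M\|J_2\|_{\rm F}^2\leqslant M\rho^4=1/n$. Since $|u|^2/n\to1$ in probability and $z^{\rm T}u=O_p(1)$,
$$\begin{aligned}\frac M2\|J_1\|_{\rm F}^2&=\frac1n\{(u^{\rm T}\Psi_0^{-1}u)(z^{\rm T}\Psi_0^{-1}z)+(z^{\rm T}\Psi_0^{-1}u)^2\}\\&=\frac1{1+n\rho^2}+o_p(1)=\frac{\sqrt c}{1+\sqrt c}+o_p(1).\end{aligned}$$

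The matrices $J_1$ and $J_2$ act on a common subspace of dimension at most two. Let $h_1,\ldots,h_M$ be the $M$ vectors standardized by $\Psi_0^{-1/2}$. They are standard normal and independent of $u$. A second-order expansion of the normal likelihood gives
$$\log\frac{dP_{n,t}}{dP_{n,0}}=t\Big\{z^{\rm T}u-\frac12\sum_{j=1}^M(h_j^{\rm T}J_1h_j-\operatorname{tr}J_1)\Big\}-\frac{t^2}2\Big(1+\frac M2\|J_1\|_{\rm F}^2\Big)+o_p(1).$$
Given $u$, the summands are independent and identically distributed, with bounded standardized third moments. The conditional central limit theorem shows that Fact 3 applies with
$$F=\lim\Big(1+\frac{\sqrt c}{1+\sqrt c}\Big)=\lim\psi(c)(1+\sqrt c)\in(1,2].$$

*Conclusion.* Fix $0<a<F^{1/2}$. By (A9) and the choice of $\sigma_n$, we have $\psi(c)/v(\Sigma_{\sigma,\alpha})\geqslant a^2$ with prior probability tending to one. Regard $\tilde\theta$ as a function of the transformed data. Since $L$ is bounded and nondecreasing in absolute value, for every finite set $\mathcal I$,
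$$R_n\{\tilde\theta,\psi(c)\}\geqslant\max_{t\in\mathcal I}E_{n,t}L\{a(\tilde\theta-t)\}-o(1).$$
Fact 3 gives the lower limit $E\,L(aF^{-1/2}\zeta)$. Letting $a$ increase to $F^{1/2}$ completes the proof. ∎

### *Proof of Proposition* 1

Use the submodel $E(Y)=tz1_m^{\rm T}$. Choose $\Sigma$ so that the differences from node 1 form an $n\times(m-1)$ standard normal matrix $X$, and the first column of $Y$ is $tz+X\phi+g$. Here $g$ is standard normal and independent of $X$, and $\phi\in\mathbb R^{m-1}$ is arbitrary. Then $v(\Sigma)=1$.

Give $(t,\phi)$ the prior $N(0,\tau^2I)$. The posterior of $t$ is normal. As $\tau\to\infty$, its variance tends to $|(I-P_X)z|^{-2}$, where $P_X$ projects onto $\operatorname{col}(X)$. The posterior mean minimizes posterior expected loss, so
$$R_n(\tilde\theta,1-c)\geqslant E\,L\{(1-c)^{1/2}\zeta/|(I-P_X)z|\},$$
with $\zeta$ independent of $X$. By rotational invariance, $|(I-P_X)z|^2$ has a beta distribution with parameters $(n-m+1)/2$ and $(m-1)/2$. It therefore converges in probability to $1-c$, and the result follows. ∎

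## References

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M. & Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *Ann. Appl. Prob.* **34**. arXiv:2108.02185.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scand. J. Statist.* **20**, 263–70.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Economet.* **34**, 305–34.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. & Sidford, A. (2015). Uniform sampling for matrix approximation. In *Proc. 6th Conf. Innovations in Theoretical Computer Science*, pp. 181–90.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, pp. 317–66.

Devroye, L., Mehrabian, A. & Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.* **14**, 2338–61.

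Dobriban, E. & Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.* **46**, 247–79.

Forbes, P. G. M. & Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Lin. Algeb. Applic.* **473**, 261–83.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709.

Kamath, G., Li, J., Singhal, V. & Ullman, J. (2019). Privately learning high-dimensional distributions. In *Proc. 32nd Conf. Learning Theory*, pp. 1853–902.

Kelner, J., Koehler, F., Meka, R. & Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In *Adv. Neural Info. Proces. Syst.* **33**. arXiv:1905.01282.

Liang, K. Y. & Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

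Misra, S., Vuffray, M. & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proc. 33rd Conf. Learning Theory*. arXiv:1703.04886.

Potthoff, R. F. & Roy, S. N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. *Biometrika* **51**, 313–26.

Qu, A. & Lindsay, B. G. (2003). Building adaptive estimating equations when inverse of covariance estimation is difficult. *J. R. Statist. Soc.* B **65**, 127–42.

Qu, A., Lindsay, B. G. & Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87**, 823–36.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. In *Proc. 5th Berkeley Symp. Math. Statist. Prob.*, vol. 1. Berkeley: University of California Press, pp. 355–72.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**, 60–72.

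Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.

Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.* **40**, 238–61.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Young, E. H. & Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *J. R. Statist. Soc.* B **86**. arXiv:2307.11401.

Zhou, J. & Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.

Zhou, Y. & Song, P. X.-K. (2016). Regression analysis of networked data. *Biometrika* **103**, 287–301.
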